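\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathrm{pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\convd}{\stackrel{d}{\rightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{Multiply Robust Estimation and Minimax Rates under\\ Left Truncation with Dependent Residual Censoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Event times in a prevalent cohort are left truncated at entry and right censored afterwards. Existing doubly robust estimators take censoring to be conditionally independent of the event time, and need a correct censoring model whenever the event time model is wrong. We show that delayed entry can remove both requirements, for estimands confined to the range of entry times. We assume that, given measured covariates, the entry time is independent of the pair of event time and residual censoring time, and we impose overlap conditions that include an entry density bounded away from zero. The survival curve is then identified on that range whatever the dependence within the pair. Without covariates, the restricted mean survival time is estimable at the root-$n$ rate under no smoothness conditions. With covariates and bounded hazards, we construct an estimating function that is unbiased if either the entry model or the model for the pair is correct. For a survival probability, with locally positive and continuous hazards and entry density, we find the exact local minimax constant, at a rate within $(\log n)^{1/2}$ of root-$n$. When the three times are conditionally independent, and positive working versions of the event hazard, entry density and censoring hazard have errors at most $a\ge n^{-1/2}$, $b$ and $c$, the minimax rate for the restricted mean is $n^{-1/2}+ab+\{\min(a,b)\,c/n\}^{1/3}$. Uniform root-$n$ robustness has exactly two maximal forms in this setting, the known one and the new one.
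\end{abstract}

\section{Introduction}

A prevalent cohort study loses information in two ways. Subjects whose events precede enrollment are never seen, and subjects who do enroll may leave before their events. In an aging study, for example, a participant must be alive and unimpaired at the age of recruitment, and may stop attending visits some years later. Both mechanisms can be related to health, and the reasons for dropping out are often only partly recorded.

The product-limit estimator requires that neither mechanism carry information about the event time \citep{tsai1987,wang1991}. \citet{vakulenko2022} used inverse probability weighting to let truncation depend on measured covariates. \citet{wyx2022} derived the efficient influence curve for that problem, and estimators that are consistent if either the event time model or the truncation model is correct. They treated censoring as independent of all other variables, and asked for estimators that are also protected against a wrong censoring model.

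Covariate-dependent censoring has since been handled by \citet{morenz2024} and \citet{wyx2024}. The estimating function of the latter is unbiased if the event time model is correct, or if the truncation and censoring models are both correct. Its remainder multiplies the error in the first model by the errors in the other two. Thus a wrong event time model still has to be paid for with a correct censoring model. Both papers also assume that the event and censoring times are conditionally independent. Without such an assumption, right censored data do not identify the survival curve \citep{tsiatis1975}, and the usual remedies are an assumed copula \citep{zheng1995} or proxies for the unmeasured factors \citep{ying2022}. The proximal method of \citet{wyx2025} addresses unmeasured dependence in truncation, and keeps censoring noninformative.

We show that delayed entry itself supplies what is missing. Censoring after entry is commonly modeled on the residual time scale, which starts at enrollment \citep{qian2014}. The entry time then shifts the censoring clock against the event clock. Suppose that this shift is independent of the event time and the residual censoring time given the covariates, that it has a density bounded away from zero, and that the estimand involves only times within its range. Under these and the other overlap conditions of Section \ref{sec:notation}, we obtain the following.

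First, the survival curve is identified under arbitrary dependence between the event and residual censoring times (Lemma \ref{lem:id}). Without covariates, the restricted mean survival time (RMST) is root-$n$ estimable with no smoothness conditions (Proposition \ref{prop:nocov}). With covariates and bounded hazards, there is a doubly robust estimating function for which a correct entry model is enough on its own (Theorems \ref{thm:DR} and \ref{thm:asy}), and that model can be fitted without modeling the event or the censoring (Lemma \ref{lem:score}).

Second, we determine how much robustness is possible when the three times are conditionally independent. If positive working versions of the event hazard, entry density and censoring hazard have errors at most $a\ge n^{-1/2}$, $b$ and $c$, the minimax rate for the RMST is
\[
n^{-1/2}+ab+\{\min(a,b)\,c/n\}^{1/3}
\]
(Theorem \ref{thm:minimax}), whereas the product remainder above gives $n^{-1/2}+a(b+c)$. Corollary \ref{cor:map} classifies every pattern of correct and incorrect models. For these estimands this answers the question of \citet{wyx2022}.

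Third, for a survival probability we find the exact local price of dependent censoring, under local positivity and continuity conditions (Theorem \ref{thm:log}). It is a factor of order at most $(\log n)^{1/2}$, with a constant that involves the geometric mean of the two hazards.

Several ideas come from elsewhere. Exogenous shifts identify dependent competing risks and Roy models in \citet{heckman1989,heckman1990}, and refreshment samples correct for attrition in \citet{hirano2001}. The current duration design recovers survival from entry times under stationary entry \citep{keiding2002}, and \citet{lewbel2000} weights by the inverse density of a shifting variable. Our loss for the entry model adapts score matching \citep{hyvarinen2005}. We use the structure-agnostic minimax framework of \citet{balakrishnan2023}, in which the usual doubly robust estimator of an average treatment effect is optimal \citep{jin2024}. To our knowledge, the estimating function, the rates and the classification given here are new.

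Section \ref{sec:notation} sets out notation and assumptions. Section \ref{sec:DR} treats identification and double robustness, and Section \ref{sec:est} estimation. Section \ref{sec:minimax} contains the minimax results, and Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Notation and Preliminaries}\label{sec:notation}

The full data are the entry time $Q$, the event time $T$, the residual censoring time $D>0$, and baseline covariates $Z$ with distribution $H$. A subject is sampled only if $Q<T$, in which case we observe
\[
O=(Q,R,\Delta,Z),\qquad R=\min(T-Q,D),\qquad \Delta=\ind(T-Q\le D).
\]
The sample consists of $n$ independent copies of $O$. We write $\PP^*$ and $E^*$ for the full data law, $\PP$ and $E$ for the observed data law, and $\beta=\PP^*(Q<T)$. Let $g(q|z)$ be the full data density of $Q$ given $Z=z$, with distribution function $G$, and let
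\[
J(t,s|z)=\PP^*(T>t,\ D>s\mid Z=z),\qquad S(t|z)=J(t,0|z).
\]
The argument $z$ is often suppressed. We write $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$.

\begin{assumption}[Exogenous entry]\label{ass:ind}
In the full data, $Q$ is independent of $(T,D)$ given $Z$.
\end{assumption}

\begin{assumption}[Overlap]\label{ass:overlap}
There are constants $0<L\le\tau_1<\tau<\infty$ and $\delta>0$ such that $T\ge\tau_1$ and $0\le Q\le\tau$ a.s., $\delta\le g(\cdot|z)\le1/\delta$ on $[0,\tau]$, and $J(\tau+L,L|z)\ge\delta$ for all $z$.
\end{assumption}

Assumption \ref{ass:ind} leaves the joint law of $T$ and $D$ unrestricted. It holds, for instance, when an unmeasured frailty drives both the event and dropout but is unrelated to the entry time given $Z$. It does exclude an effect of the entry time on the time to dropout. Assumption \ref{ass:overlap} implies $\beta\ge\delta$. Our estimators use only the first $L$ units of follow-up.

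The estimand is
\[
\theta=E^*\{\nu(T)\}.
\]
Unless stated otherwise, $\nu$ is Lipschitz and constant on $[\tau,\infty)$. The RMST up to $t_0\le\tau$ corresponds to $\nu(t)=t\wedge t_0$. The survival probability at $t_0\in(\tau_1,\tau)$, with $\nu(t)=\ind(t>t_0)$, is treated in Section \ref{sec:surv}. Since $T\ge\tau_1$, we may redefine $\nu$ on $[0,\tau_1)$ so that $\nu(0)=0$. Then
\[
\mu(z)=E^*\{\nu(T)|Z=z\}=\int_0^\tau S(t|z)\,d\nu(t).
\]
The function $\nu_0(t)=(t/\tau_1)\wedge1$ satisfies $\nu_0(T)=1$ and will serve to normalize. Every estimator is clipped to the range of $\nu$. Constants in $\lesssim$ and $\asymp$ depend only on $L,\tau_1,\tau,\delta$ and $\nu$, and for Theorem \ref{thm:log} also on the fixed quantities there.

A subject entering at $q$ moves along the line $(t,s)=(q+s,s)$ of the Lexis diagram \citep{keiding1990}. These lines fill the parallelogram
\[
B=\{(t,s):0\le s\le L,\ 0\le t-s\le\tau\}.
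\]

\begin{assumption}[Bounded hazards]\label{ass:haz}
For each $z$, $J(\cdot,\cdot|z)$ is Lipschitz on $B$, and $\lambda_T=-\partial_t\log J$ and $\lambda_D=-\partial_s\log J$ are at most $1/\delta$ there.
\end{assumption}

Under Assumptions \ref{ass:ind}--\ref{ass:haz}, $\lambda_T$ and $\lambda_D$ are the observed cause-specific hazards. Indeed, given $Z$, the full data sub-densities of $(Q,R)$ at $(q,s)$ on $\{Q<T,\Delta=1\}$ and on $\{Q<T,\Delta=0\}$, and that of $Q$ on $\{R>s\}$, are
\begin{equation}\label{eq:dens}
g(q)(J\lambda_T)(q+s,s),\qquad g(q)(J\lambda_D)(q+s,s),\qquad g(q)J(q+s,s).
\end{equation}
In Section \ref{sec:three} we use the following special case of Assumption \ref{ass:ind}, which is the main setting of \citet{wyx2024}.

\begin{assumption}[Mutual independence]\label{ass:mutual}
In the full data, $Q$, $T$ and $D$ are mutually independent given $Z$. We then write $J(t,s)=S(t)S_D(s)$.
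\end{assumption}

\section{Identification and Double Robustness}\label{sec:DR}

\subsection{Identification via the mean follow-up time}

Let $W=R\wedge L$ and $\Delta_L=\Delta\ind(R\le L)$, and consider the two observed data regressions
\[
m(q,z)=E(W|Q=q,Z=z),\qquad p(q,z)=E(\Delta_L|Q=q,Z=z).
\]

\begin{lemma}[Identification]\label{lem:id}
Under Assumptions \ref{ass:ind} and \ref{ass:overlap}, $m(\cdot,z)$ has a right-continuous version, and
\begin{equation}\label{eq:id}
S(t|z)=\frac{m(0,z)}{m(t,z)}\exp\left\{-\int_0^t\frac{p(q,z)}{m(q,z)}\,dq\right\},\qquad 0\le t<\tau .
\end{equation}
Hence $\theta=E\{\mu(Z)/S(Q|Z)\}/E\{1/S(Q|Z)\}$ is identified, as is $\PP^*(T>t_0)$ for $t_0<\tau$.
\end{lemma}

With complete follow-up and $L=\infty$ we would have $p=1$, and \eqref{eq:id} would be the classical inversion formula for the mean residual life. Inserting the event probability $p$ makes that formula valid under dependent censoring.

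\begin{remark}
The restriction to the range of entry cannot be dropped. On the event $\{T>\tau+D\}$, moving $T$ to any other value above $\tau+D$ leaves the observed data unchanged. Also, the model is refutable, because it requires the observable field $(\lambda_T,\lambda_D)$ to be a gradient.
\end{remark}

\subsection{Doubly robust estimating function}

Let $\hat g$ and $\hat J$ be working versions of $g$ and $J$ that satisfy Assumptions \ref{ass:overlap} and \ref{ass:haz}. They are held fixed in expectations. Quantities derived from them carry hats. Define
\begin{align*}
M_T(s)&=\Delta\ind(R\le s)-\int_0^{s\wedge R}\hat\lambda_T(Q+u,u)\,du,\\
M_D(s)&=(1-\Delta)\ind(R\le s)-\int_0^{s\wedge R}\hat\lambda_D(Q+u,u)\,du .
\end{align*}
For a vector field $v=(v_1,v_2)$ on $B$, which may depend on $z$, let
\begin{equation}\label{eq:U}
U(\nu,v)=\frac{\hat\mu}{\hat S(Q)}+\int_0^L\frac{v_1(Q+s,s)\,dM_T(s)+v_2(Q+s,s)\,dM_D(s)}{\hat g(Q)\,\hat J(Q+s,s)} .
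\end{equation}
The first term is the summand of a regression-based estimator in \citet{wyx2022}. The second is an augmentation. We choose $v$ to be a divergence-free flow that enters and leaves $B$ only through the side $s=0$, with cumulative flux
\[
\psi(t)=\int_0^t\hat S\,d\nu-\hat\mu\,\hat G(t),\qquad \psi(0)=\psi(\tau)=0 .
\]

\begin{theorem}[Population double robustness]\label{thm:DR}
Let Assumptions \ref{ass:ind}--\ref{ass:haz} hold, and let $\nu$ be Lipschitz or an indicator as in Section \ref{sec:notation}. For each $z$, let $\Psi\in W^{1,1}(B)$ have trace $\psi$ on the side $s=0$ and trace zero on the other three sides. Put $v=(-\partial_s\Psi,\partial_t\Psi)$, and suppose that $\iint_B|v|$ is bounded in $z$. With $y=J/\hat J$,
\begin{equation}\label{eq:bias}
\beta E\{U(\nu,v)\}-\theta=E^*\left[\hat\mu\int_0^\tau(g-\hat g)(q)\{y(q,0)-1\}\,dq-\iint_B\left\{\frac{g(t-s)}{\hat g(t-s)}-1\right\}v\cdot\nabla y\,dt\,ds\right].
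\end{equation}
In particular, $E\{U(\nu,v)\}=\theta/\beta$ if either $\hat g=g$ or $\hat J=J$.
\end{theorem}

For Lipschitz $\nu$ there is an explicit choice. Fix a window $0<h\le L$, let $\chi(s)=(1-s/h)_+$, and take $\Psi(t,s)=\psi(t-s)\chi(s)$. This gives
\begin{equation}\label{eq:vQ}
v_1=\psi'(t-s)\chi(s)+h^{-1}\psi(t-s)\ind(s<h),\qquad v_2=\psi'(t-s)\chi(s).
\end{equation}
We call the resulting function $U^Q(\nu)$. Under Assumption \ref{ass:mutual} it is unbiased if the entry model is correct, or if the event and censoring models are both correct.

The pattern of \citet{wyx2024}, in which entry and event exchange roles, comes from the horizontal field
\begin{equation}\label{eq:vT}
v_1=h^{-1}\psi(t)\ind(\tau_1\le t\le\tau,\ s<h),\qquad v_2=0 .
\end{equation}
We call this function $U^T(\nu)$. To compare the two, let $\|f\|^2=E^*\{\sup|f(\cdot|Z)|^2\}$, with the supremum over $B$ or $[0,\tau]$, and set
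\[
e_T=\|\hat\lambda_T-\lambda_T\|,\qquad e_Q=\|\hat g-g\|,\qquad e_D=\|\hat\lambda_D-\lambda_D\| .
\]

\begin{lemma}\label{lem:bv}
Under Assumptions \ref{ass:ind}--\ref{ass:haz}, $U^Q(\nu)$ and $U^T(\nu)$ have second moments $\lesssim1/h$, and
\[
|\beta E\{U^Q(\nu)\}-\theta|\lesssim e_Q(e_T+he_D).
\]
If in addition Assumption \ref{ass:mutual} holds and $\hat J=\hat S\hat S_D$, then
\[
|\beta E\{U^T(\nu)\}-\theta|\lesssim e_T(e_Q+he_D).
\]
\end{lemma}

The censoring error is multiplied by $h$, because subjects who have just entered have had little time to drop out.

\section{Estimation}\label{sec:est}

\subsection{Estimation without covariates}

Suppose that there is no $Z$. Split $[0,\tau]$ into $\lceil n^{1/2}\rceil$ equal bins. For $q$ in a given bin, let $\hat\rho_1(q)=\sum\Delta_{L,i}/\sum W_i$ and $\hat\rho_0(q)=\sum1/\sum W_i$, the sums being over subjects who enter in that bin. Cap both at $2/(L\delta)$, and set them to zero if the bin is empty. Guided by \eqref{eq:id}, define
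\[
\hat A(\nu)=\int_0^\tau\nu'(q)\hat\rho_0(q)\exp\left(-\int_0^q\hat\rho_1\right)dq,\qquad \hat\theta_{bin}=\hat A(\nu)/\hat A(\nu_0).
\]

\begin{proposition}\label{prop:nocov}
Without covariates, $E|\hat\theta_{bin}-\theta|\lesssim n^{-1/2}$ for every law that satisfies Assumptions \ref{ass:ind} and \ref{ass:overlap}.
\end{proposition}

Neither a density for $(T,D)$ nor continuity of $g$ is needed.

\subsection{Estimating the entry distribution}

\citet{wyx2022} estimate the entry distribution from uncensored subjects with inverse probability of censoring weights. That would bring the censoring model back. The following loss avoids it. Let $\omega(q)=q(\tau-q)$, and for a candidate $\gamma(q,z)$ for the score $\gamma_0=\partial_q\log g$, let
\[
\mathcal L(\gamma)=W\{\omega\gamma^2+2\partial_q(\omega\gamma)\}(Q,Z)-2\Delta_L(\omega\gamma)(Q,Z).
\]

\begin{lemma}\label{lem:score}
Let Assumptions \ref{ass:ind} and \ref{ass:overlap} hold, and let $g$ and $\gamma$ be bounded and Lipschitz in $q$, uniformly in $z$. Then $E\{\mathcal L(\gamma)\}=E\{W\omega(\gamma-\gamma_0)^2\}-E(W\omega\gamma_0^2)$.
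\end{lemma}

For a log-linear model, $\gamma=\xi^\top\phi(q,z)$ with a bounded Lipschitz basis $\phi$, the empirical minimizer is
\begin{equation}\label{eq:xi}
\hat\xi=\left\{\sum_{i=1}^nW_i\,(\omega\phi\phi^\top)(Q_i,Z_i)\right\}^{-1}\sum_{i=1}^n\{\Delta_{L,i}\,\omega\phi-W_i\,\partial_q(\omega\phi)\}(Q_i,Z_i).
\end{equation}
It is a smooth function of sample means, and so is asymptotically linear whenever $E(W\omega\phi\phi^\top)$ is nonsingular. By Lemma \ref{lem:score} its limit is the true parameter if the model is correct.

\subsection{Model and rate double robustness}

Fix $h=L$ and let
\begin{equation}\label{eq:est}
\hat\theta=\sum_{i=1}^nU_i^Q(\nu)\Big/\sum_{i=1}^nU_i^Q(\nu_0).
\end{equation}

\begin{theorem}[Model and rate double robustness]\label{thm:asy}
Let Assumptions \ref{ass:ind}--\ref{ass:haz} hold.

(i) Suppose that the working functions $(g_\xi,J_\xi)$ have a Euclidean parameter $\xi$, that $U^Q(\nu)$ and $U^Q(\nu_0)$ are continuously differentiable in $\xi$ with uniformly bounded derivatives near a point $\xi_*$, and that $\hat\xi$ is asymptotically linear for $\xi_*$. If either $g_{\xi_*}=g$ or $J_{\xi_*}=J$, then $n^{1/2}(\hat\theta-\theta)$ converges to a centered normal law.

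(ii) Suppose that the working functions are cross-fitted over a fixed number of folds of equal size up to rounding, and that in each fold $e_T+e_Q+e_D=o_p(1)$ and $e_Q(e_T+e_D)=o_p(n^{-1/2})$. Then
\[
n^{1/2}(\hat\theta-\theta)\convd N\left(0,\ \beta^2E\{U^Q(\nu-\theta\nu_0)^2\}\right),
\]
where $U^Q$ is evaluated at the true $g$ and $J$.
\end{theorem}

Part (i) applies to \eqref{eq:xi} together with any fixed $\hat J$, for instance one with both hazards equal to zero on $B$. A correct log-linear entry model therefore gives an asymptotically normal estimator with no model for the event time, the censoring time or their dependence.

\section{Minimax rates}\label{sec:minimax}

\subsection{The limits of multiple robustness}\label{sec:three}

Let $Z$ take values in $[0,1]^d$, $d\ge1$, and let $\nu$ be Lipschitz and not constant on $[\tau_1,\tau]$. Fix any working functions $\hat g$ and $\hat J=\hat S\hat S_D$ that satisfy Assumptions \ref{ass:overlap} and \ref{ass:haz} with $2\delta$ in place of $\delta$, and for which $\hat\lambda_T\ge\delta$ on $[\tau_1,\tau]$ and $\hat\lambda_D\ge\delta$ on $[0,L]$. They may be thought of as the output of a learner trained on a separate sample.

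Let $\Pc(a,b,c)$ consist of all full data laws, with arbitrary $H$, that satisfy Assumptions \ref{ass:overlap}--\ref{ass:mutual} and have $e_T\le a$, $e_Q\le b$ and $e_D\le c$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
In this setting, for $n^{-1/2}\le a\le1$ and $0\le b,c\le1$,
\[
\inf_{\tilde\theta}\ \sup_{\Pc(a,b,c)}E|\tilde\theta-\theta|\ \asymp\ n^{-1/2}+ab+\left\{\frac{(a\wedge b)\,c}{n}\right\}^{1/3}.
\]
The rate is attained by \eqref{eq:est} with $h=L\min[1,\{n(a\wedge b)^2c^2\}^{-1/3}]$, using $U^Q$ if $b\le a$ and $U^T$ otherwise.
\end{theorem}

Root-$n$ estimation is thus possible exactly when $ab$ and $(a\wedge b)c$ are both $O(n^{-1/2})$. If $a=b=n^{-1/4}$ and the censoring model is wrong, the rate is $n^{-5/12}$, while $a(b+c)$ is of order $n^{-1/4}$. If $b=n^{-1/2}$ and the other two models are wrong, the rate is $n^{-1/2}$, while $a(b+c)$ does not tend to zero.

For $A\subseteq\{T,Q,D\}$, let $\Pc_A$ consist of the laws that satisfy Assumptions \ref{ass:overlap}--\ref{ass:mutual} and have $e_j=0$ for all $j\in A$. A robustness requirement is a nonempty family $\mathcal A$ of such sets: the estimator must work on $\bigcup_{A\in\mathcal A}\Pc_A$ without being told which models are correct.

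\begin{corollary}[Classification]\label{cor:map}
In the same setting, the minimax absolute error over $\bigcup_{A\in\mathcal A}\Pc_A$ is

(i) bounded away from zero, if some $A\in\mathcal A$ contains neither $T$ nor $Q$;

(ii) of exact order $n^{-1/3}$, if (i) does not apply and $\mathcal A$ contains both $\{T\}$ and $\{Q\}$;

(iii) $O(n^{-1/2})$ in all other cases.
\end{corollary}

There are therefore exactly two maximal forms of uniform root-$n$ robustness. One is ``event model, or both entry and censoring models''. The other is ``entry model, or both event and censoring models''. The original form, ``event model or entry model'', survives with no censoring model at all, but at the cube-root rate.

\subsection{Survival probability}\label{sec:surv}

We return to Assumption \ref{ass:ind} and let $\theta=\PP^*(T>t_0)$ with $\tau_1<t_0<\tau$. Now $\psi$ jumps at $t_0$, so the flow has a point source. Its variance diverges logarithmically, like the resistance of a planar conductor seen from a point \citep{doyle1984}.

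Fix a law $P_0$ that satisfies Assumptions \ref{ass:ind}--\ref{ass:haz}. Suppose that, uniformly in $z$, its entry density is continuous at $t_0$, and both its hazards are continuous at $(t_0,0)$ and at least $\delta$ nearby. Let $a_n,b_n\to0$ satisfy $n^{1/2}a_n\to\infty$ and $a_nb_n=O(n^{-1/2})$, with $b_n=0$ allowed, and put
\[
\ell_n=\log(n^{1/2}a_n).
\]
Let $\Pc_n$ consist of the laws that satisfy Assumptions \ref{ass:ind}--\ref{ass:haz} with $\delta/2$ in place of $\delta$, have the same $H$ as $P_0$, and have hazards within $a_n$ and entry density within $b_n$ of those of $P_0$ at all arguments. The working functions may be those of any member of $\Pc_n$.

Let $\zeta(t,s)$ be a smooth cutoff that equals one near $(t_0,0)$ and is supported in a small fixed neighborhood of that point. Let $\vartheta\in[0,\pi]$ be the polar angle of the point $(\hat\lambda_T^{1/2}(t-t_0),\ \hat\lambda_D^{1/2}s)$, with the hazards evaluated at $(t_0,0)$. Define
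\[
\Psi_0=\hat S(t_0)(1-\vartheta/\pi)\zeta,\qquad \Psi(t,s)=\Psi_0(t,s)+\{\psi(t-s)-\Psi_0(t-s,0)\}(1-s/L).
\]
Let $v^n$ equal $(-\partial_s\Psi,\partial_t\Psi)$ at distance more than $e^{-\ell_n}$ from $(t_0,0)$, and zero elsewhere. With $h=L$ in the denominator, put $\hat\theta_S=\sum_iU_i(\nu,v^n)/\sum_iU_i^Q(\nu_0)$.

\begin{theorem}[Exact local minimax risk]\label{thm:log}
In this setting let, at $P_0$,
\[
\sigma^2=\frac{\beta}{\pi}\,E^*\left[\frac{S(t_0|Z)\{\lambda_T(t_0,0|Z)\,\lambda_D(t_0,0|Z)\}^{1/2}}{g(t_0|Z)}\right].
\]
Then $(n/\ell_n)^{1/2}(\hat\theta_S-\theta)\convd N(0,\sigma^2)$ along every sequence of laws in $\Pc_n$, and
\[
\lim_{n\to\infty}\frac n{\ell_n}\inf_{\tilde\theta}\sup_{\Pc_n}E(\tilde\theta-\theta)^2=\lim_{n\to\infty}\frac n{\ell_n}\sup_{\Pc_n}E(\hat\theta_S-\theta)^2=\sigma^2 .
\]
\end{theorem}

Since $\ell_n\le\frac12\log n$ for large $n$, dependent censoring costs at most a factor of order $(\log n)^{1/2}$. Since $\ell_n\to\infty$, the root-$n$ rate is unattainable over $\Pc_n$ even when the entry density is known.

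\section{Discussion}\label{sec:disc}

Delayed entry causes selection bias, but it also means that each age is seen at many durations of follow-up. We have shown that this second feature can replace a censoring model, and can even replace independent censoring.

The results have definite limits. They concern censoring after entry, and times within a range on which entry has positive density. Assumption \ref{ass:ind} neither implies nor follows from the independence of $T$ and $(Q,D)$ given $Z$, so the earlier methods remain the appropriate ones when dropout depends on the entry time or the estimand reaches beyond $\tau$. Our errors are measured on hazards and densities, which is stronger than measuring them on distribution functions. The estimators in Theorems \ref{thm:minimax} and \ref{thm:log} are tuned using the error bounds. We have not shown that the flow \eqref{eq:vQ} minimizes the variance for the RMST, and we have not studied finite sample performance.

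\newpage
\appendix
\section*{Supplementary Material}

\section{Identification}

\begin{proof}[Proof of \eqref{eq:dens}]
Condition on $Z$, and let $f\ge0$ be supported on $B$. Integrating out $Q$ by Assumption \ref{ass:ind}, with the substitutions $s=T-q$ and $t=q+D$ respectively,
\begin{align*}
E^*\{f(T,T-Q)\ind(D\ge T-Q)\}&=\int E^*\{f(T,s)g(T-s)\ind(D>s)\}\,ds,\\
E^*\{f(Q+D,D)\ind(T>Q+D)\}&=\int E^*\{f(t,D)g(t-D)\ind(T>t)\}\,dt .
\end{align*}
On $B$ we have $\PP^*(T\in dt,D>s)=J\lambda_T\,dt$ and $\PP^*(T>t,D\in ds)=J\lambda_D\,ds$. This gives the first two expressions. The third holds because $\{R>s\}=\{T>Q+s,D>s\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Condition on $Z$ and let $K(q)=E^*\{(T-q)_+\wedge D\wedge L\}$. This function is nonincreasing and Lipschitz, with $L\delta\le K\le L$ on $[0,\tau]$. Differentiating under the expectation, for almost every $q$,
\begin{equation}\label{eq:K}
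-K'(q)=\PP^*\{q<T\le q+(D\wedge L)\}=\PP^*\{T-(D\wedge L)\le q\}-\PP^*(T\le q).
\end{equation}
By Assumption \ref{ass:ind}, the law of $(T,D)$ among sampled subjects with $Q=q$ is its full data law given $T>q$. Hence
\begin{equation}\label{eq:mp}
m=K/S,\qquad p=-K'/S .
\end{equation}
So $p/m=-(\log K)'$, and $m(0)=K(0)$ because $S(0)=1$. This proves \eqref{eq:id}. The observed law of $(Q,Z)$ is $g(q|z)S(q|z)\,dq\,dH(z)/\beta$, which gives the formula for $\theta$.
\end{proof}

\section{Double robustness of the estimating function}

\begin{proof}[Proof of Theorem \ref{thm:DR}]
The function $y$ is Lipschitz on $B$, with $\nabla y=-y\,(\lambda_T-\hat\lambda_T,\ \lambda_D-\hat\lambda_D)$. Write $y_0(t)=y(t,0)=S(t)/\hat S(t)$. By \eqref{eq:dens}, for any integrable field $v$,
\begin{equation}\label{eq:mean}
E^*\{\ind(Q<T)U(\nu,v)\mid Z\}=\hat\mu\int_0^\tau g\,y_0-\iint_B\frac{g(t-s)}{\hat g(t-s)}\,v\cdot\nabla y\,dt\,ds .
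\end{equation}
Since $\psi$ vanishes at both endpoints, integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^\tau\psi\,y_0'=-\int_0^\tau y_0\,d\psi=\hat\mu\int_0^\tau\hat g\,y_0-\mu .
\end{equation}
Next we show that, for the field in the theorem,
\begin{equation}\label{eq:green}
\iint_Bv\cdot\nabla y=\int_0^\tau\psi\,y_0' .
\end{equation}
If $y$ is smooth, then $v\cdot\nabla y=\partial_t(\Psi\partial_sy)-\partial_s(\Psi\partial_ty)$, and \eqref{eq:green} follows from the divergence theorem and the boundary values of $\Psi$. In general, extend $y$ to a Lipschitz function on the plane and mollify. The approximations converge uniformly and have bounded Lipschitz constants. Hence their gradients on $B$, and the derivatives of their restrictions to $s=0$, converge weak-$*$ in $L^\infty$. Both sides of \eqref{eq:green} pass to the limit.

Combining \eqref{eq:mean}--\eqref{eq:green} with $\int(g-\hat g)=0$ shows that the left side of \eqref{eq:mean} equals $\mu$ plus the expression in square brackets in \eqref{eq:bias}. Averaging over $H$ completes the proof.
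\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bv}]
The functions $\psi$ and $\psi'$ are bounded. Both fields are $O(1/h)$ and vanish for $s\ge h$. The compensator part of \eqref{eq:U} is therefore bounded, and the jump part is $O(1/h)\ind(R<h)$. Since $\PP(R<h)\lesssim h$, the second moments are $O(1/h)$.

Let $e_T(z)$, $e_Q(z)$ and $e_D(z)$ be the supremum errors at $z$. Then $|\partial_ty|\lesssim e_T(z)$ and $|\partial_sy|\lesssim e_D(z)$. By continuity of $y$, also $|y_0'|\lesssim e_T(z)$, and so $|y_0-1|\lesssim e_T(z)$. The field \eqref{eq:vQ} has $\iint|v_1|\lesssim1$ and $\iint|v_2|\lesssim h$. The first bias bound now follows from \eqref{eq:bias} and the Cauchy--Schwarz inequality.

For the second, $y(t,s)=y_0(t)y_D(s)$ with $|y_D(s)-1|\lesssim s\,e_D(z)$, and $y_0'=0$ on $[0,\tau_1)$. By \eqref{eq:mean} and \eqref{eq:parts}, the conditional bias for the field \eqref{eq:vT} is
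\[
\hat\mu\int_0^\tau(g-\hat g)(y_0-1)-\int_{\tau_1}^\tau\psi(t)y_0'(t)\left\{\frac1h\int_0^h\frac{g(t-s)}{\hat g(t-s)}\,y_D(s)\,ds-1\right\}dt .
\]
Here $t-s\in[0,\tau]$ because $h\le\tau_1$. This expression is $O[e_T(z)\{e_Q(z)+he_D(z)\}]$, and the Cauchy--Schwarz inequality applies again.
\end{proof}

\section{Asymptotics}

We use the following fact about ratios. If $\theta=N_0/N_0'$ with $N_0'$ bounded away from zero, and $\tilde\theta$ is the clipped value of $N/N'$, then
\begin{equation}\label{eq:ratio}
|\tilde\theta-\theta|\lesssim|N-N_0|+|N'-N_0'| .
\end{equation}
This is immediate when $N'\ge N_0'/2$. Otherwise it holds because the left side is bounded.

\begin{proof}[Proof of Proposition \ref{prop:nocov}]
Let $\rho_1=-K'/K$ and $\rho_0=S/K$. Both lie in $[0,1/(L\delta)]$. By \eqref{eq:K}, both have total variation $O(1)$. Let $k=\lceil n^{1/2}\rceil$. We claim that for every deterministic $f$ with $|f|\le1$,
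\begin{equation}\label{eq:weak}
E\left|\int_0^\tau f\,(\hat\rho_j-\rho_j)\right|\lesssim n^{-1/2},\qquad j=0,1 .
\end{equation}

In each bin, scale the two sums defining $\hat\rho_j$ by $k/n$. The scaled sums have bounded means and variances $O(k/n)$, and the mean of the denominator is at least $\tau L\delta^2$. By \eqref{eq:mp}, the ratio $\bar\rho_j$ of their means is the average of $\rho_j$ over the bin with weight $gK$. Bounded variation therefore gives $\int|\bar\rho_j-\rho_j|\lesssim1/k$.

The capped ratio is a bounded function of the two scaled sums, and it is smooth in a fixed neighborhood of their means. So $\hat\rho_j-\bar\rho_j$ is its linear term plus a remainder bounded by a constant times the squared deviations of the sums. The remainder has expected absolute value $O(k/n)$. The integral of $f$ times the linear term is an average of $n$ independent, centered and bounded variables, because each subject belongs to one bin of length $\tau/k$. This proves \eqref{eq:weak}.

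Let $\hat\Gamma(q)=\exp(-\int_0^q\hat\rho_1)$ and $\Gamma(q)=K(q)/K(0)$. By \eqref{eq:weak}, $E|\hat\Gamma(q)-\Gamma(q)|\lesssim n^{-1/2}$ for every $q$. Also
\[
\hat A(\nu)-\frac{\theta}{K(0)}=\int_0^\tau\nu'\,\Gamma\,(\hat\rho_0-\rho_0)+\int_0^\tau\nu'\,\hat\rho_0\,(\hat\Gamma-\Gamma).
\]
Each term has expected absolute value $O(n^{-1/2})$. The same holds for $\nu_0$, with limit $1/K(0)\ge1/L$. Now apply \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Let $f=\omega\gamma$, which vanishes at $q=0$ and $q=\tau$. By \eqref{eq:mp} and integration by parts,
\[
E(\Delta_Lf-W\partial_qf)=-\frac1\beta E^*\int_0^\tau g\,\partial_q(fK)\,dq=\frac1\beta E^*\int_0^\tau g\gamma_0fK\,dq=E(Wf\gamma_0).
\]
Hence $E\{\mathcal L(\gamma)\}=E\{W\omega(\gamma^2-2\gamma\gamma_0)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asy}]
The function $U^Q$ is linear in $\nu$. Let $V=U^Q(\nu-\theta\nu_0)$, and write $\mathbb P_n$ for the sample mean. Before clipping, $\hat\theta-\theta=\mathbb P_nV/\mathbb P_nU^Q(\nu_0)$.

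(i) At $\xi_*$, Theorem \ref{thm:DR} gives $E(V)=0$ and $E\{U^Q(\nu_0)\}=1/\beta$. By the mean value theorem and dominated convergence,
\[
\mathbb P_nV_{\hat\xi}=\mathbb P_nV_{\xi_*}+E(\partial_\xi V_{\xi_*})^\top(\hat\xi-\xi_*)+o_p(n^{-1/2}),
\]
and the denominator tends to $1/\beta$ in probability. The central limit theorem and Slutsky's theorem apply.

(ii) Let $\hat V$ and $V$ use the working and the true functions. Since $J(0,0)=\hat J(0,0)=1$, the errors in $\hat J$, $\hat\mu$, $\psi$ and $\psi'$ at $z$ are all $O\{e_T(z)+e_Q(z)+e_D(z)\}$, and so is $|\hat V-V|$. Given the training folds, $\hat V-V$ thus has second moment $o_p(1)$. By Lemma \ref{lem:bv} it has mean $o_p(n^{-1/2})$. Chebyshev's inequality in each fold gives $\mathbb P_n\hat V=\mathbb P_nV+o_p(n^{-1/2})$. In the same way the denominator tends to $1/\beta$.

These arguments concern the unclipped ratio. Clipping has no effect, with probability tending to one, when $\theta$ is interior to the range of $\nu$. This can always be arranged, because the values of $\nu$ on $(0,\tau_1)$ are at our disposal, and we take $\nu$ to be so chosen.
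\end{proof}

\section{Minimax rates}

The first lemma hides a binary variable in a continuous covariate, an idea that goes back to \citet{robins1997}. For a finite measure $\Pi$ on the full data, $\theta(\Pi)$ and the observed law of $\Pi$ refer to its normalization.

\begin{lemma}\label{lem:mix}
Let $\Pi^{+}(\cdot|z)$ and $\Pi^{-}(\cdot|z)$ be measures for $(Q,T,D)$ with total masses in $[1/2,2]$. Suppose that, for every measurable sign function $\iota(z)$, the normalization of $\Pi^{\iota(z)}(\cdot|z)\,dz$ belongs to a class $\Pc$ of laws satisfying Assumption \ref{ass:overlap}. Let $\bar\Pi=\frac12(\Pi^++\Pi^-)\,dz$. Then every bounded estimator satisfies
\[
\sup_{\Pc}E|\tilde\theta-\theta|\ge E_{\bar\Pi}|\tilde\theta-\theta(\bar\Pi)| .
\]
\end{lemma}

\begin{proof}
Keep $n$ fixed. Split $[0,1]^d$ into $N$ cells of equal volume, and give each cell an independent fair sign. The total mass, the mass of $\{Q<T\}$ and the integral of $\nu(T)$ have the same means as under $\bar\Pi$, and variances $O(1/N)$. The two masses are bounded away from zero. So, as $N\to\infty$, the estimand and the normalizing constant of the observed law converge in probability to those of $\bar\Pi$.

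Where the $n$ covariates lie in distinct cells, the average over signs of the product of the $n$ unnormalized observed measures is the product of their averages. The remaining set has mass tending to zero. Hence the Bayes risk under the random signs tends to the right side.
\end{proof}

We also use Le Cam's two-point bound. If two observed laws have squared Hellinger distance at most a small constant times $1/n$, then every estimator has absolute risk $\gtrsim|\theta_1-\theta_0|$ under one of them. It is enough to bound the distance between the unnormalized observed measures, since their masses will be bounded away from zero.

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Write $a_*=a\wedge b$. By Lemma \ref{lem:bv}, applied to $\nu$ and $\nu_0$, and by \eqref{eq:ratio}, the stated estimator has risk $\lesssim ab+a_*ch+(nh)^{-1/2}$. The stated $h$ gives the upper bound.

For the lower bound, let $\hat F=1-\hat S$. Let $\Pi^\circ$ be the law with uniform $Z$ and the working conditional distributions, and let $\theta^\circ=\theta(\Pi^\circ)$. We write $E^\circ$ for integration over uniform $Z$. Throughout, $\kappa>0$ is a sufficiently small constant and $\iota=\pm1$.

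We will multiply $d\hat F$ or $\hat g$ by $1+xu$, where $|u|\le1$ and $|x|$ is small. After normalization this changes the event hazard, or the entry density, by $O(|x|)$ uniformly. The normalizing factor is absorbed into $H$. Assumptions \ref{ass:overlap} and \ref{ass:haz} remain valid because the working functions satisfy them with $2\delta$.

\medskip\noindent\emph{Step 1: the terms $n^{-1/2}$ and $ab$.}
Choose $\tau'<\tau$ such that $\nu$ is not constant on $[\tau_1,\tau']$, and let $u(t)=\mathrm{sign}\{\nu(t)-\theta^\circ\}\ind(\tau_1\le t\le\tau')$. The density of $\hat F$ is at least $\delta^2$ on $[\tau_1,\tau]$, so $\int(\nu-\theta^\circ)u\,d\hat F\gtrsim1$.

Multiplying $\Pi^\circ$ by $1+\kappa n^{-1/2}u(t)$ stays in the class, since $a\ge n^{-1/2}$. It moves $\theta$ by $\gtrsim\kappa n^{-1/2}$, at squared Hellinger distance $O(\kappa^2/n)$. This gives the first term.

Next multiply $\Pi^\circ$ by $\{1+\iota\kappa a\,u(t)\}\{1+\iota\kappa b\,\ind(q>\tau')\}$. The average over $\iota$ is $\Pi^\circ$ times $1+\kappa^2ab\,u(t)\ind(q>\tau')$. This factor equals one on $\{q<t\}$, so the observed law is that of $\Pi^\circ$. The estimand differs from $\theta^\circ$ by $\gtrsim\kappa^2ab$. Lemma \ref{lem:mix} gives the second term.

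\medskip\noindent\emph{Step 2: two mixtures.}
If $a_*c<n^{-1/2}$, the third term is smaller than the first. Otherwise set
\[
h=L(na_*^2c^2)^{-1/3}\le L,\qquad \epsilon=\kappa^2a_*ch=\kappa^2L(a_*c/n)^{1/3},\qquad\chi(s)=(1-s/h)_+ .
\]
Now let $u(t,z)$ be any function with $|u|\le1$ that vanishes for $t\notin[\tau_1,\tau]$, to be chosen in Step 4. Put $w(q)=\int_q^\infty u\,d\hat F/\hat S(q)$. Then $|w|\le1$, and $w$ is Lipschitz with constant $O(1)$. Define
\[
S_D^\iota(s)=\hat S_D(s)\,[1-\iota\kappa ch\{1-\chi(s)\}].
\]
Its hazard differs from $\hat\lambda_D$ by $O(\kappa c)$ on $[0,h]$ and not at all afterwards. Since $\hat\lambda_D\ge\delta$, it is a survival function.

Let $\Pi_1^\iota$ be the product of $\hat g$, $\{1+(\epsilon+\iota\kappa a_*)u\}\,d\hat F$ and the law $S_D^\iota$. Let $\Pi_0^\iota$ be the product of $\{1+(\epsilon+\iota\kappa a_*)w\}\hat g$, $d\hat F$ and the law $S_D^\iota$. Both pairs satisfy the conditions of Lemma \ref{lem:mix}, the first for $\Pc(a,0,c)$ and the second for $\Pc(0,b,c)$. Averaging over $\iota$ gives, for each $z$,
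\begin{align*}
\bar\Pi_1(Q\in dq,\,T\in dt,\,D>s)&=\hat g(q)\,dq\,d\hat F(t)\,\hat S_D(s)\{1+\epsilon\,u(t)\chi(s)\},\\
\bar\Pi_0(Q\in dq,\,T\in dt,\,D>s)&=\hat g(q)\,dq\,d\hat F(t)\,\hat S_D(s)\{1+\epsilon\,w(q)\chi(s)\}.
\end{align*}

\medskip\noindent\emph{Step 3: the observed laws are close.}
The two measures agree on $\{D>h\}$, so their observed measures agree on $\{R>h\}$. On $\{R\le h,\Delta=1\}$, which has mass $O(h)$, their densities have ratio $1+O(\epsilon)$. On $\{R\le h,\Delta=0\}$ the density of $(Q,R)$ is
\[
\hat g(q)\hat S(q+s)\hat S_D(s)\left[\hat\lambda_D(s)+\epsilon\,\tilde w\,\{\hat\lambda_D(s)\chi(s)+1/h\}\right],
\]
where $\tilde w=w(q+s)$ under $\bar\Pi_1$ and $\tilde w=w(q)$ under $\bar\Pi_0$. Both densities are bounded away from zero, because $\epsilon/h\le\kappa^2$. They differ by $O(\epsilon)$, because $|w(q+s)-w(q)|\lesssim h$. The squared Hellinger distance is therefore $O(\epsilon^2h)=O(\kappa^4/n)$.

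\medskip\noindent\emph{Step 4: the estimands are separated.}
Let $C(t)=\int_0^t\hat g/\hat S$ and $\varphi(t)=\nu(t)-\theta^\circ-(\hat\mu-\theta^\circ)C(t)$. By Fubini's theorem, $\int\hat gw=\int uC\,d\hat F$. Both measures have mass $1+O(\epsilon)$, so
\[
\theta(\bar\Pi_1)-\theta(\bar\Pi_0)=\epsilon\,E^\circ\int_{\tau_1}^\tau u\varphi\,d\hat F+O(\epsilon^2).
\]
Take $u=\mathrm{sign}(\varphi)$ on $[\tau_1,\tau]$. For $\tau_1\le t<t'\le\tau$, the increment $C(t')-C(t)$ lies between $\delta(t'-t)$ and $\delta^{-2}(t'-t)$. Since $E^\circ(\hat\mu-\theta^\circ)=0$,
\[
E^\circ\left\{\frac{\varphi(t')-\varphi(t)}{C(t')-C(t)}\right\}=\{\nu(t')-\nu(t)\}\,E^\circ\left\{\frac1{C(t')-C(t)}\right\}.
\]
Hence $E^\circ|\varphi(t')|+E^\circ|\varphi(t)|\ge\delta^3|\nu(t')-\nu(t)|$. Integrating over $t$ and $t'$, and using that $\nu$ is not constant, gives $E^\circ\int_{\tau_1}^\tau|\varphi|\,d\hat F\gtrsim1$. The separation is thus $\gtrsim\epsilon$ for small $\kappa$. Lemma \ref{lem:mix} and the two-point bound give the third term.
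\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:map}]
(i) The second construction in Step 1, with $a=b=1$, leaves the censoring distribution unchanged.

(ii) Take $a=b=c=1$ in Steps 2--4. The laws generated by $\Pi_1^\iota$ belong to $\Pc_{\{Q\}}$, and those generated by $\Pi_0^\iota$ belong to $\Pc_{\{T\}}$. This gives the lower bound $n^{-1/3}$. On the union $e_Te_Q=0$ and all errors are bounded. By Lemma \ref{lem:bv}, $U^Q$ with $h=Ln^{-1/3}$ attains the bound.

(iii) If $\{T\}\notin\mathcal A$, every $A\in\mathcal A$ contains $Q$ or equals $\{T,D\}$, so $U^Q$ is unbiased on the union. If $\{Q\}\notin\mathcal A$, every $A$ contains $T$ or equals $\{Q,D\}$, so $U^T$ is unbiased. Take $h=L$ and apply \eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $S_0$, $g_0$, $\lambda_1$ and $\lambda_2$ denote the values at $P_0$ of $S(t_0)$, $g(t_0)$, $\lambda_T(t_0,0)$ and $\lambda_D(t_0,0)$. They are functions of $z$. Put $\alpha=S_0(\lambda_1\lambda_2)^{1/2}/g_0$, so that $\sigma^2=\beta_0E^*(\alpha)/\pi$, where $\beta_0$ is the value of $\beta$ at $P_0$. Over $\Pc_n$, $\beta\to\beta_0$ uniformly.

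\medskip\noindent\emph{Upper bound.}
The function $\psi-\Psi_0(\cdot,0)$ is Lipschitz and vanishes at $0$ and $\tau$. So $\Psi$ satisfies the conditions of Theorem \ref{thm:DR}, and its field obeys $|v|\lesssim1/(|t-t_0|+s)$. By \eqref{eq:bias}, $U(\nu,v)$ has bias $O(a_nb_n)$. By \eqref{eq:mean}, replacing $v$ by $v^n$ changes the mean by $O(a_ne^{-\ell_n})=O(n^{-1/2})$. Thus $V_n=U(\nu,v^n)-\theta U^Q(\nu_0)$ has mean $O(n^{-1/2})$.

Along the line $t=Q+s$ we have $|v|\lesssim1/(|Q-t_0|+s)$. The compensator part of $U(\nu,v^n)$ is therefore $O(1+|\log|Q-t_0||)$, which is bounded in $L^2$. The term $\hat\mu/\hat S(Q)$ and $U^Q(\nu_0)$ are bounded. By \eqref{eq:dens}, the jump part has second moment
\[
\frac1\beta E^*\iint_B\frac{gJ}{(\hat g\hat J)^2}\left\{(v_1^n)^2\lambda_T+(v_2^n)^2\lambda_D\right\}dt\,ds .
\]
The region outside any fixed neighborhood of $(t_0,0)$ contributes $O(1)$. Inside a small neighborhood, the coefficients are uniformly close to their values at that point under $P_0$, and $v$ differs by a bounded field from that generated by $-\hat S(t_0)\vartheta/\pi$. Change variables to $x=(\hat\lambda_T^{1/2}(t-t_0),\hat\lambda_D^{1/2}s)$, in which $|\nabla_x\vartheta|=1/|x|$. The integral of $|x|^{-2}$ over the resulting half-annulus is $\pi\ell_n+O(1)$. Letting the neighborhood shrink after $n\to\infty$ gives, uniformly over $\Pc_n$,
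\[
E(V_n^2)=\frac1{\beta_0}E^*\left\{\frac1{g_0S_0}\cdot\frac{S_0^2\lambda_1\lambda_2}{\pi^2}\cdot\frac{\pi\ell_n}{(\lambda_1\lambda_2)^{1/2}}\right\}+o(\ell_n)=\frac{\sigma^2\ell_n}{\beta_0^2}+o(\ell_n).
\]

Moreover $|V_n|\lesssim e^{\ell_n}=n^{1/2}a_n=o\{(n\ell_n)^{1/2}\}$, so Lindeberg's condition holds. The denominator $\mathbb P_nU^Q(\nu_0)$ is an average of bounded variables with mean $1/\beta_0+o(1)$. By Hoeffding's inequality, it leaves any fixed neighborhood of $1/\beta_0$ with exponentially small probability. Since $\theta$ stays away from $0$ and $1$, the normal limit follows. Since clipping bounds the error and never increases it, $\limsup(n/\ell_n)\sup_{\Pc_n}E(\hat\theta_S-\theta)^2\le\sigma^2$.

\medskip\noindent\emph{Lower bound.}
Keep $g$ and $H$ as at $P_0$, and let $J_0$ be its joint survival function. Let $r=C_0e^{-\ell_n}$ for a large constant $C_0$, let $x=(\lambda_1^{1/2}(t-t_0),\lambda_2^{1/2}s)$, and for $s\ge0$ define
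\[
\eta(t,s)=-\tfrac12\,\alpha\,\zeta(t,s)\log(|x|^2+r^2),\qquad \eta_+(t,s)=\int_t^\infty\!\!\int_s^\infty|\partial_t\partial_s\eta| .
\]
The support of $\zeta$ in $\{s\ge0\}$ is taken inside $B\cap\{t>\tau_1\}$, where both hazards are at least $\delta$. We have $|\nabla\eta|\lesssim(|x|+r)^{-1}$ and $|\partial_t\partial_s\eta|\lesssim(|x|+r)^{-2}$. Hence
\[
|\eta|+\eta_+\lesssim\log(1/r),\qquad|\nabla\eta|+|\nabla\eta_+|\lesssim1/r .
\]
For $|\epsilon|\le n^{-1/2}$ let
\[
J_\epsilon^{(n)}=\frac{J_0+n^{-1/2}\eta_++\epsilon\eta}{1+n^{-1/2}\eta_+(0,0)} .
\]
The numerator adds to the law of $(T,D)$ the nonnegative density $n^{-1/2}|\partial_t\partial_s\eta|+\epsilon\,\partial_t\partial_s\eta$. So $J^{(n)}_\epsilon$ is a joint survival function with $T\ge\tau_1$. Its hazards differ from those of $J_0$ by $O(n^{-1/2}/r)$, which is at most $a_n$ if $C_0$ is large. This submodel therefore lies in $\Pc_n$ for large $n$.

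The estimand is affine in $\epsilon$, with slope $E^*(\alpha)\ell_n\{1+o(1)\}$. By \eqref{eq:dens}, the unnormalized observed density is also affine in $\epsilon$, and it changes only on the support of $\eta$, where it is bounded away from zero. The Fisher information of one observation is the variance of its logarithmic derivative. Uniformly in $\epsilon$, it is thus at most
\[
\frac{1+o(1)}{\beta_0}E^*\iint_B\frac g{J_0}\left\{\frac{(\partial_t\eta)^2}{\lambda_T}+\frac{(\partial_s\eta)^2}{\lambda_D}\right\}
=\frac{\pi\ell_n\{1+o(1)\}}{\beta_0}E^*\left\{\frac{\alpha^2g_0}{S_0(\lambda_1\lambda_2)^{1/2}}\right\},
\]
by the same localization as before. The last expectation is $E^*(\alpha)$.

The van Trees inequality \citep{gill1995} bounds the Bayes mean squared error below by the squared slope, divided by the sum of the prior mean of the sample information and the information of the prior. The squared cosine prior on $[-n^{-1/2},n^{-1/2}]$ has information $\pi^2n$. Hence, for every estimator,
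\[
\sup_{\Pc_n}E(\tilde\theta-\theta)^2\ge\frac{\{E^*(\alpha)\}^2\ell_n^2\{1+o(1)\}}{n\pi\ell_nE^*(\alpha)/\beta_0+\pi^2n}=\frac{\sigma^2\ell_n}{n}\{1+o(1)\}. \qedhere
\]
\end{proof}

\end{document}
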